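# Correlation Clustering with Two Prices: The "True" Cost of False Merges and False Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

Ailon and Liberty proposed to turn an inconsistent similarity function into a clustering whose error, against every possible ground truth, is within a constant factor of the error of the input. Their cost treats a false merge and a false split alike. In record linkage the two seldom cost the same.

In this work a false merge costs 1 and a false split costs $\lambda$. We ask for which pairs $(A,B)$ the cost of the output can always be kept within $A$ times the cost of the input's false merges plus $B$ times the cost of its false splits. We answer this completely for the metric relaxation of Ailon and Liberty. In particular, the best single factor is $8/(7-\lambda)$ for $\lambda\le3$ and $(1+\lambda)/2$ for $\lambda\ge3$. For actual (random) clusterings we determine exactly when false merges need not be amplified at all: $A=1$ is possible if and only if $\lambda<1$ and $B\ge2/(1-\lambda)$. A linear time algorithm attains this bound, and no algorithm does better, whatever its running time.

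The main tool is a property of the least squares projection onto metrics: only triangles violated by the input need carry a Lagrange multiplier. The morphing process proposed earlier cannot serve in its place. We show that its factor can be arbitrarily close to 2, contrary to the stated bound of $4/3$.

## 1 Introduction

In Correlation Clustering, introduced by Bansal, Blum and Chawla [1], each pair of elements is labeled similar or dissimilar, and one seeks a clustering that contradicts few labels. Ailon and Liberty [2] regard the labeling $h$ as a corrupted copy of an unknown true clustering $\tau$, and charge the output $x$ for its disagreements with $\tau$. They call this problem CorrelationClusteringX. They prove that the pivoting algorithm QuickCluster of [3] makes, in expectation, at most twice as many errors as $h$, whatever $\tau$ is. They also state that a fractional output (a pseudometric) can achieve the factor $4/3$.

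A clustering errs in two ways. A *false merge* is a pair that it joins and the truth separates, and a *false split* is the reverse. Enforcing transitivity converts errors of one kind into errors of the other. Our question is how much each kind must be amplified when the two have different prices.

Let $M$ and $S$ count false merges and false splits, and let $f_\lambda=M+\lambda S$. We look for guarantees of the form

$$f_\lambda(x,\tau)\ \le\ A\cdot M(h,\tau)+B\cdot\lambda S(h,\tau)\qquad\text{for all }\tau. \tag{1}$$

Up to scaling, every linear bound on a positive combination of the output's two error counts in terms of the input's has this form. The setting of [2] is $\lambda=1$ and $A=B$.

**An Example.** A hospital links patient records using a pairwise classifier. A false split leaves a duplicate file, while a false merge mixes two medical histories. Suppose the first is priced at one tenth of the second. Our algorithm enforces transitivity with $A=1$ and $B=20/9$. The classifier's expensive errors are thus charged at face value, and only its cheap errors are amplified. With $A=1$, the number $20/9$ cannot be lowered.

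**The Traditional Detour.** One could output the clustering $x$ that minimizes $f_\lambda(x,h)$ and argue that
$$f_\lambda(x,\tau)\le f_\lambda(h,\tau)+f_\lambda(x,h)\le f_\lambda(h,\tau)+f_\lambda(\tau,h).$$
In the last term the two prices have changed places. Even exact optimization therefore yields only $(A,B)=(1+\lambda,\,1+1/\lambda)$ by this argument, which is $(1.1,\,11)$ in the example.

Our main result is the exact set of pairs $(A,B)$ that fractional outputs can attain, for every $\lambda$. The worst inputs consist of one inconsistent triangle whose three elements are replaced by groups. Our second result is that, for every $\lambda<1$, the corner $A=1$ of this set is attained by an actual clustering in linear time. We do not determine the whole set for actual clusterings, but we show that it can be strictly smaller than the fractional one.

Unequal weights have been studied for the traditional objective by Veldt, Gleich and Wirth [4] and by Jafarov et al. [5]. There the weights apply to disagreements with the input. Barnes, Miller and Dubrawski [6] bound the performance of record linkage using a labeled validation set, whereas we have no access to the truth. Guarantees against an adversarial truth were given for ranking by Ailon and Mohri [7]. We know of no earlier determination of the trade-off (1).

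Several of our ingredients come from earlier work. Projection onto metrics is the metric nearness problem of Brickell et al. [8]. The fact that violated triangles interfere constructively (Lemma 3.1) is from [2], and we give a shorter proof. Mixing a solution with a copy of the adversary's choice resembles the mixing of pivoting with a random input clustering in [3]. Our algorithm interpolates between QuickCluster and the Repulsion procedure of Cao and Xu [9], which recurses on both sides of a pivot's neighborhood and 2-approximates Cluster Deletion. Its analysis charges to triangles as in [2, 3].

Section 2 states the results. Section 3 constructs the fractional solutions. Section 4 gives the clustering algorithm, and Section 5 its running time. Section 6 proves the lower bounds. Section 7 revisits the morphing process of [2] and lists open problems.

## 2 Definitions and Statement of Results

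Let $V$ be a set of $n$ elements. Following [2], $\mathcal K$ is the set of functions from pairs of elements to $[0,1]$, $\mathcal I\subseteq\mathcal K$ is the set of $\{0,1\}$ valued ones, and $\Delta\subseteq\mathcal K$ is the set of pseudometrics. The value 0 means "together", so $\mathcal C=\mathcal I\cap\Delta$ is the set of clusterings. For $k,\tau\in\mathcal K$ let

$$M(k,\tau)=\sum_e(1-k_e)\tau_e,\qquad S(k,\tau)=\sum_e k_e(1-\tau_e),$$

where $e$ ranges over pairs. Throughout, $\lambda>0$ and $L=1+\lambda$. Then

$$f_\lambda(k,\tau)=M(k,\tau)+\lambda S(k,\tau)=\sum_e\big[\tau_e+k_e(\lambda-L\tau_e)\big]. \tag{2}$$

**Definition 2.1.** The pair $(A,B)$ is *fractionally attainable* at price $\lambda$ if for every $V$ and every $h\in\mathcal I$ there is an $x\in\Delta$ satisfying (1) for all $\tau\in\mathcal C$. It is *attainable by clusterings* if there is always a random $x\in\mathcal C$ satisfying (1) in expectation for all $\tau\in\mathcal C$.

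The cost is affine in $x$ and $\Delta$ is convex, so the second property implies the first. Both are preserved when $A$ or $B$ increases. Put

$$B_\lambda=B\quad\text{if }\lambda\le1,\qquad B_\lambda=\min\Big\{B,\frac{\lambda+1}{\lambda-1}\Big\}\quad\text{if }\lambda>1.$$

**Theorem 2.1.** *The pair $(A,B)$ is fractionally attainable at price $\lambda$ if and only if $A,B\ge1$ and*

$$\sqrt{A-1}+\sqrt{B_\lambda-1}\ \ge\ \sqrt{\tfrac{1+\lambda}{2}\,B_\lambda}. \tag{3}$$

*In that case $x$ can be chosen to satisfy (1) for all $\tau\in\Delta$. For rational $\lambda,A,B$ it can be found in polynomial time.*

For $\lambda=1$ and $1<A\le2$, condition (3) reads $B\ge A^2/(4(A-1))$. For $\lambda>1$ and $B\ge L/(\lambda-1)$ it reads $A\ge L/2$. By monotonicity, $A\ge L/2$ is therefore necessary for every $B$.

**Corollary 2.2.** *The least $C$ such that every $h\in\mathcal I$ has an $x\in\Delta$ with $f_\lambda(x,\tau)\le Cf_\lambda(h,\tau)$ for all $\tau\in\mathcal C$ is*

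$$C(\lambda)=\frac{8}{7-\lambda}\quad(\lambda\le3),\qquad C(\lambda)=\frac{1+\lambda}{2}\quad(\lambda\ge3).$$

To see this, take $A=B=C$. If $\lambda\le3$ and $C\le2$, then $B_\lambda=C$ and (3) becomes $(7-\lambda)C\ge8$. If $\lambda\ge3$, then $L/2\ge L/(\lambda-1)$, so the necessary value $C=L/2$ is also sufficient.

The next results concern the algorithm CoinCluster$(q)$ of Section 4.

**Theorem 2.3.** *Let $0<q\le1$, and let $x\in\mathcal C$ be the output of CoinCluster$(q)$ on $h\in\mathcal I$. For all $\lambda>0$ and $\tau\in\Delta$,*

$$E[f_\lambda(x,\tau)]\ \le\ \max\{1,\lambda+q\}\cdot M(h,\tau)+\frac2q\cdot\lambda S(h,\tau).$$

For $A=1$, condition (3) becomes $(1-\lambda)B_\lambda\ge2$. The choice $q=1-\lambda$ meets this bound exactly.

**Corollary 2.4.** *The pair $(1,B)$ is attainable by clusterings if and only if $\lambda<1$ and $B\ge2/(1-\lambda)$. In that case CoinCluster$(1-\lambda)$ attains it.*

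Let $N(w)$ consist of $w$ and all $v$ with $h(v,w)=0$, and let $m$ be the number of pairs with $h=0$.

**Theorem 2.5.** *Given the lists $N(w)$, CoinCluster$(q)$ can be run in time $O(n+m)$, uniformly in $q$.*

Away from the corner $A=1$, clusterings can be weaker than pseudometrics.

**Theorem 2.6.** *At $\lambda=1$, every pair attainable by clusterings has $A+B\ge8/3$. Hence $(3/2,9/8)$ is attainable fractionally but not by clusterings.*

## 3 Projecting $h$ Onto the Metrics: A Quadratic Program

In this section we prove that (3) is sufficient. We first construct a good $x$ for a *known* $\tau\in\Delta$, by combining a projection of $h$ with a multiple of $\tau$. The minimax theorem then removes the dependence on $\tau$.

### 3.1 The Multipliers of the Projection

A *triangle* $T=(e_1,e_2;e_3)$ consists of the three pairs of a triple, with $e_3$ designated as the long side. Let $a_T$ be the vector that is $1$ on $e_1$ and $e_2$, $-1$ on $e_3$, and 0 elsewhere. Call $T$ *bad* if $\langle a_T,h\rangle<0$, that is, if $h$ takes the values $(0,0;1)$ on it. For a nonnegative function $r$ on pairs, define the gap of $T$ and the total force by

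$$g_T(r)=\max\{0,-\langle a_T,r\rangle\},\qquad F(r)=\sum_Tg_T(r)\,a_T .$$

**Lemma 3.1** (Ailon and Liberty [2])**.** *If $r\ge0$ and $g_T(r)>0$, then $\langle a_T,F(r)\rangle\ge0$.*

A proof is in the appendix. We apply the lemma at the minimizer of a penalized least squares problem.

**Lemma 3.2.** *Let $h\in\mathcal I$ and $0\le\rho\le1$. There are a pseudometric $r$ with values in $[0,\rho]$ and a real function $\ell$ on pairs such that:*

*(a) $\langle\ell,k\rangle\ge0$ for every pseudometric $k$, and $\langle\ell,r\rangle=\langle\ell,\mathbf 1+h\rangle=0$.*

*(b) Every pair $e$ is either* regular, *meaning $\ell_e=r_e-h_e$, or* capped, *meaning $h_e=1$, $r_e=\rho$ and $\rho-1<\ell_e\le0$.*

*Proof.* For $K>0$, let $r$ minimize

$$\tfrac12\|r-h\|_2^2+\tfrac K2\sum_Tg_T(r)^2$$

over all functions with values in $[0,\rho]$. Put $\mu_T=Kg_T(r)$ and $\ell=\sum_T\mu_Ta_T=KF(r)$. The gradient of the objective is $r-h-\ell$, so $r_e$ is the point of $[0,\rho]$ nearest to $h_e+\ell_e$. If $r_e=0$, then $e$ is not the long side of a triangle with positive gap, so $\ell_e\ge0$. Hence $h_e+\ell_e$ is never negative, and

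$$r_e=\min\{\rho,\ h_e+\ell_e\}.$$

Suppose $\mu_T>0$. Both short sides of $T$ have smaller $r$-values than its long side. These values are thus below $\rho$, and $r=h+\ell$ on the short sides. On the long side $r\le h+\ell$. By Lemma 3.1,

$$0>\langle a_T,r\rangle\ge\langle a_T,h\rangle+\langle a_T,\ell\rangle\ge\langle a_T,h\rangle .$$

So $\mu$ is supported on bad triangles.

It follows that $\ell_e\le0$ when $h_e=1$. When $h_e=0$, either $\ell_e=0=r_e$, or $e$ is a short side of a triangle with $\mu_T>0$, and again $\ell_e=r_e$. In summary,

$$h_e=0\ \Rightarrow\ \ell_e=r_e,\qquad\quad h_e=1\ \Rightarrow\ \ell_e\le0\ \text{ and }\ r_e=\min\{\rho,1+\ell_e\}. \tag{4}$$

In particular $\mu_T\le\ell_{e_1}\le1$ for each bad $T$, so all gaps are at most $1/K$.

Let $K\to\infty$ along a sequence on which $r$ and $\mu$ converge. In the limit $r$ is a pseudometric and (4) still holds, which gives (b). The limit $\mu$ is nonnegative and is supported on bad triangles with $\langle a_T,r\rangle=0$. Every bad triangle has $\langle a_T,\mathbf 1+h\rangle=1+1-2=0$. This gives (a). □

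### 3.2 Parametrizing the Boundary

Assume that $A,B\ge1$ satisfy (3). Let $B'=B_\lambda$ if $\lambda\ge1$, and $B'=\min\{B,2/(1-\lambda)\}$ if $\lambda<1$. Put $\alpha=B'/2$, and define $s\le1$ by

$$1/\alpha=2-L(1-s)^2 . \tag{5}$$

Equivalently, $(1-s)^2=\frac2L(1-1/B')$. The factor $1-1/B'$ is at most $L/2$ when $\lambda\le1$, and at most $2/L$ when $\lambda>1$. In both cases

$$0\le s\le1,\qquad L(1-s)\le2. \tag{6}$$

By (5), $s\sqrt{L\alpha}=\sqrt{LB'/2}-\sqrt{B'-1}$. This is at most $\sqrt{A-1}$: if $B'=B_\lambda$ use (3), and otherwise $s=0$. By monotonicity we may therefore assume

$$A=1+L\alpha s^2,\qquad B=2\alpha\ge1 .$$

Then (5) gives $A+B\lambda=L\alpha(1+2s)$.

Let $\Psi(x,\tau)$ be the left side of (1) minus the right side. Rescale the truth as $t=\kappa\tau$, where $\kappa=L/\lambda$. By (2), $\Psi(x,\tau)=\lambda\alpha\sum_e\psi(x_e,h_e,t_e)$, where

$$\psi(x,h,t)=\frac x\alpha(1-t)-s^2t+h\big((1+2s)t-2\big).$$

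We need two identities. First, put $G=(1+2s)t-r-1-h$. For $h\in\{0,1\}$ and all real $r,t$, expanding gives

$$\psi\big(\alpha(r+s^2t),h,t\big)+(r-h)\,G=-(st-r)^2 . \tag{7}$$

Second, a pair with $x_e=h_e=1$ contributes $\lambda(1-B)(1-\tau_e)$ to $\Psi$. Hence

$$\psi(1,1,t)=-\frac{B-1}{\alpha}\Big(1-\frac t\kappa\Big)\le0\qquad\text{for }0\le t\le\kappa . \tag{8}$$

### 3.3 Answering a Known Truth

**Lemma 3.3.** *For every $h\in\mathcal I$ and $\tau\in\Delta$ there is an $x\in\Delta$ with $\Psi(x,\tau)\le0$.*

*Proof.* Take $r$ and $\ell$ from Lemma 3.2, for a value of $\rho$ chosen below. Since $t$ is a pseudometric, part (a) gives $\langle\ell,G\rangle\ge0$. It is thus enough to find $x\in\Delta$ such that, on every pair,

$$\psi(x,h,t)+\ell\,G\le0 . \tag{9}$$

*Case 1: $s\kappa\le1$.* Let

$$\rho=\frac1\alpha-s^2\kappa=1-\frac{(\lambda-Ls)^2}{\lambda},\qquad x=\alpha(r+s^2t).$$

The case assumption and (6) give $0\le\lambda-Ls\le\min\{\lambda,1\}$, so $0\le\rho\le1$. The function $x$ is a pseudometric bounded by $\alpha(\rho+s^2\kappa)=1$, so $x\in\Delta$.

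On a regular pair, (9) follows from (7). On a capped pair, the left side of (9) is affine in $\ell\in[\rho-1,0]$, and (7) covers the endpoint $\ell=\rho-1$. At the endpoint $\ell=0$ it equals

$$\psi\big(\alpha(\rho+s^2t),1,t\big)=\rho-2+(1+2s-\rho)t-s^2t^2 .$$

The derivative in $t$ is $1-\rho+2s(1-st)$, which is nonnegative on $[0,\kappa]$. The value at $t=\kappa$ is $\psi(1,1,\kappa)=0$. So (9) holds.

*Case 2: $s\kappa>1$.* Let $\rho=1$, so that all pairs are regular. Define $t^*$ by $s^2t^*=1/\alpha-1$. The case assumption says that $L(1-s)<1$. Hence $s^2t^*=1-L(1-s)^2\ge s$, that is, $st^*\ge1$. Let

$$x=\alpha\big(r+s^2\min\{t,t^*\}\big).$$

Truncation preserves the triangle inequality and $x\le\alpha(1+s^2t^*)=1$, so $x\in\Delta$.

If $t\le t^*$, then (9) follows from (7). If $t>t^*$, then (7) gives

$$\psi\big(\alpha(r+s^2t^*),h,t\big)+(r-h)G=-(st-r)^2+s^2(t-t^*)(t-1).$$

The right side does not involve $h$, and it increases with $r\in[0,1]$ because $st>1$. It is therefore at most the value of the left side at $r=h=1$. That value is $\psi(1,1,t)$, which is nonpositive by (8). □

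The function $\Psi$ is affine in each argument, and $\Delta$ is a polytope. By von Neumann's minimax theorem and Lemma 3.3,

$$\min_{x\in\Delta}\max_{\tau\in\Delta}\Psi(x,\tau)=\max_{\tau\in\Delta}\min_{x\in\Delta}\Psi(x,\tau)\le0 .$$

The inner maximum on the left is a linear program with $O(n^3)$ constraints. Replacing it by its dual gives a single linear program of polynomial size for $x$. This proves the sufficiency and running time claims of Theorem 2.1.

## 4 QuickCluster with a Coin

We prove Theorem 2.3. CoinCluster$(q)$ maintains a partition of $V$ into blocks, each *open* or *closed*. Initially $V$ is one open block. While an open block exists, it performs the following round.

1. Draw $w$ uniformly from $V$, and toss a coin that shows heads with probability $q$.
2. If the block $U$ containing $w$ is closed, do nothing.
3. Otherwise replace $U$ by the open blocks $U\cap N(w)$ and $U\setminus N(w)$, omitting the second if it is empty. On heads, close $U\cap N(w)$.

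The output $x$ is the final partition. The process ends, at the latest, when every element has been drawn with heads. For $q=1$ it is QuickCluster. If no block were ever closed, it would refine $V$ into cliques of similar elements, as Repulsion [9] does.

### 4.1 The Expected Output

For a bad triangle $T$, let $\pi_T$ be $1/n$ times the expected number of rounds that start with all three elements of $T$ in one open block.

**Lemma 4.1.** *With sums taken over the bad triangles containing $e$,*

$$E[x_e]=\sum_{T\ni e}\pi_T\quad\text{if }h_e=0,\qquad\quad E[1-x_e]=q\sum_{T\ni e}\pi_T\quad\text{if }h_e=1 .$$

*Proof.* Let $e=\{u,v\}$ with $h_e=0$. A round separates $u$ from $v$ exactly when $u,v,w$ lie in one open block and $N(w)$ contains just one of $u,v$. The latter means that $u,v,w$ form a bad triangle. Each such $w$ is drawn with probability $1/n$, and the pair is separated at most once. Summing over rounds gives the first formula.

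Now let $h_e=1$. The pair ends up together exactly when some round closes a block containing it. This happens when $u,v,w$ lie in one open block, $N(w)$ contains both $u$ and $v$, and the coin shows heads. The condition on $N(w)$ again means that $u,v,w$ form a bad triangle, and the event occurs at most once. This gives the second formula. □

### 4.2 Charging the Triangles

Write $\tau_1,\tau_2,\tau_3$ for the values of $\tau$ on a bad triangle $T=(e_1,e_2;e_3)$. By (2) and Lemma 4.1,

$$E[f_\lambda(x,\tau)]-f_\lambda(h,\tau)=\sum_T\pi_T\big[(2-q)\lambda-L(\tau_1+\tau_2)+qL\tau_3\big].$$

Let $\varepsilon=\max\{0,\lambda+q-1\}$. We claim that the bracket is at most

$$\varepsilon(\tau_1+\tau_2)+(2-q)\lambda(1-\tau_3).$$

The claim rearranges to $(q+2\lambda)\tau_3\le(L+\varepsilon)(\tau_1+\tau_2)$. This holds because $q+2\lambda\le L+\varepsilon$ and $\tau_3\le\tau_1+\tau_2$.

Using Lemma 4.1 once more,

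$$\sum_T\pi_T(\tau_1+\tau_2)=\sum_{e:\,h_e=0}\tau_e\,E[x_e]\le M(h,\tau),$$

$$q\sum_T\pi_T(1-\tau_3)=\sum_{e:\,h_e=1}(1-\tau_e)\,E[1-x_e]\le S(h,\tau).$$

Therefore $E[f_\lambda(x,\tau)]\le(1+\varepsilon)M(h,\tau)+\big(1+\frac{2-q}{q}\big)\lambda S(h,\tau)$, which is Theorem 2.3.

## 5 Running Time

We prove Theorem 2.5, assuming that a random index or a biased coin costs $O(1)$ time. Call an element *fresh* if it has never been drawn, *waiting* if it has been drawn only with tails, and *done* otherwise.

The block of a done element is closed. The block of a waiting element $w$ is closed or is contained in $N(w)$. So a round has no effect if it draws a done element, or draws a waiting element with tails. We skip these rounds as follows.

Suppose there are $i$ fresh and $j$ waiting elements. With probability $i/(i+qj)$, draw a uniform fresh element and toss the coin. Otherwise draw a uniform waiting element and take the coin to show heads. This is the distribution of the next round that is not skipped. Each element is now drawn at most twice.

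Store a block label for each element and an open/closed flag for each label. A round scans $N(w)$ and gives a new label to those of its elements that share the open block of $w$. This takes time $O(|N(w)|)$, so the total is $O(n+m)$.

## 6 The Bounds Are Necessary

**Three groups.** We prove the necessity part of Theorem 2.1. Let $(A,B)$ be fractionally attainable. When $n=2$, the truth $\tau=h$ forces $x=h$. The other truth then gives $A\ge1$ if $h=0$, and $B\ge1$ if $h=1$.

Now let $V$ consist of groups $U_1,U_2$ of size $j$ and a group $W$ of size $k$, and put $\theta=j/k$. Let $h=1$ exactly on the pairs between $U_1$ and $U_2$, and let $x\in\Delta$ satisfy (1). Let $y$ be the average of $x$ between $U_1$ and $U_2$, and let $z$ be its average between $U_1\cup U_2$ and $W$. Averaging triangle inequalities gives $y\le2z$.

We apply (1) to three truths, drop the nonnegative cost of pairs inside groups, and divide by $jk$. The truth with a single cluster has $M(h,\tau)=0$ and $S(h,\tau)=j^2$. It gives

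$$2z+\theta y\le B\theta .$$

The two truths $\{U_i,\,V\setminus U_i\}$ have $M(h,\tau)=jk$ and $S(h,\tau)=0$. Their average gives

$$A-1\ge\theta-\big[\theta y+(1-\lambda)z\big].$$

Suppose $1+\theta\ge L/2$, and put $\beta=L/(2+2\theta)\in(0,1]$. Then

$$\theta y+(1-\lambda)z=(1-\beta)(2z+\theta y)+\beta\theta(y-2z)\le(1-\beta)B\theta .$$

Hence

$$A-1\ \ge\ \theta\Big(\frac{LB}{2(1+\theta)}-(B-1)\Big). \tag{10}$$

By continuity, (10) holds for all real $\theta$ with $1+\theta\ge\max\{1,L/2\}$.

If $B_\lambda<B$, take $1+\theta=L/2$. Then (10) gives $A\ge L/2$, which is (3) in this case.

Otherwise $B_\lambda=B$, so $(\lambda-1)B\le L$. We may assume $LB/2>B-1$, since (3) is trivial if not. Take

$$1+\theta=\sqrt{\frac{LB}{2(B-1)}},$$

or let $\theta\to\infty$ if $B=1$. The two inequalities just stated make this at least $\max\{1,L/2\}$. Then (10) becomes $A-1\ge\big(\sqrt{LB/2}-\sqrt{B-1}\big)^2$, which is (3). This completes the proof of Theorem 2.1.

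**Rounding has a cost.** We prove Theorem 2.6. Let $V$ consist of a center and three leaves, with $h=0$ exactly on the pairs containing the center. Let $\tau$ isolate a uniformly random leaf and join the other three elements. Then $M(h,\tau)=S(h,\tau)=1$ always, and $\tau$ differs from $h$ on each of the six pairs with probability $1/3$.

A clustering that differs from $h$ on $d$ pairs therefore has expected cost $2+d/3$. There are three bad triangles and no pair lies in all of them, so $d\ge2$. Averaging (1) over $\tau$ gives $A+B\ge8/3$. The pair $(3/2,9/8)$ satisfies $B=A^2/(4(A-1))$, and its sum is $21/8<8/3$.

## 7 Discussion

### 7.1 Connection to Morphing

The bound $C(1)\le4/3$ is stated as Theorem 2.1 of [2]. The argument there runs the flow $\frac{d}{dt}h_t=\frac1{n-2}F(h_t)$ from $h_0=h$, and asserts that the limit has factor $4/3$. This assertion is false for $n\ge4$.

Let $h=1$ on a single pair $\{u,v\}$, and let $\tau$ have one cluster, so that $f_1(h,\tau)=1$. The flow has a value $a$ on $\{u,v\}$, a common value $b$ on the $2(n-2)$ adjacent pairs, and 0 elsewhere. With $g=a-2b$, it satisfies $a'=-g$ and $b'=g/(n-2)$. Hence $g=e^{-nt/(n-2)}$, and in the limit $a=2/n$ and $b=1/n$. The cost of the limit is

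$$\frac2n+\frac{2(n-2)}{n}=2-\frac2n .$$

The discrepancy comes from Lemma 3.1 of [2], whose decay rate omits the normalization $1/(n-2)$. The interference inequality used in its proof is correct.

Section 3 shows that the value $4/3$ is nevertheless right, and it gives an explicit replacement for the flow. Let $P$ be Euclidean projection onto $\Delta$, and put

$$r=P(h),\qquad d=P\big(4h-2r-\tfrac12\mathbf 1\big),\qquad x=\tfrac23r+\tfrac13d .$$

Take $\lambda=1$ and $s=1/2$, so that $A=B=4/3$ and $\rho=1$. The function $r$ of Lemma 3.2 then satisfies $\langle r-h,k-r\rangle\ge0$ for all $k\in\Delta$, so it equals $P(h)$. Thus $x$ is the answer of Lemma 3.3 to the truth $d$, and $\Psi(x,d)\le0$. The gradient of $\Psi(x,\cdot)$ is $\frac23(4h-2r-\frac12\mathbf 1-d)$, so by its definition $d$ maximizes $\Psi(x,\cdot)$ over $\Delta$. Two projections therefore achieve the factor $4/3$ against every truth.

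### 7.2 Open Problems

- Which pairs with $A>1$ are attainable by clusterings? Theorem 2.3 with $q=1$ gives $(1+\lambda,2)$, while every fractionally attainable pair has $A\ge(1+\lambda)/2$ and $B\ge1$. So passing to clusterings costs at most a factor 2 in each coordinate. By Theorem 2.6 it sometimes costs something.

- Is the factor $C(\lambda)$ of Corollary 2.2 attainable by clusterings? At $\lambda=1$ this is consistent with Theorem 2.6, but our results do not improve the single factor 2 of [2].

- At $\lambda=1$ and $A=1+q$ with $0<q\le1$, the least $B$ attainable by clusterings lies between $(1+q)^2/(4q)$ and $2/q$. What is the right constant as $q\to0$?

## A Proof of Lemma 3.1

Let $T$ have long side $a=r(u,v)$ and short sides $b=r(v,w)$ and $c=r(u,w)$, where $a>b+c$. Since $r\ge0$, no other triangle on $\{u,v,w\}$ has positive gap. This triple therefore contributes $3g_T(r)>0$ to $\langle a_T,F(r)\rangle$.

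Every other contribution comes from a triple made of two of $u,v,w$ and a fourth element $p$. Fix $p$, and write $x=r(u,p)$, $y=r(v,p)$, $z=r(w,p)$. The three triples containing $p$ together contribute $\sum_jQ_j^+-\sum_iP_i^+$, where $\xi^+=\max\{\xi,0\}$ and

$$P_1=x-y-a,\quad P_2=y-x-a,\quad P_3=b-y-z,\quad P_4=c-x-z,$$

$$Q_0=a-x-y,\quad Q_1=x-z-c,\quad Q_2=z-y-b,\quad Q_3=y-z-b,\quad Q_4=z-x-c .$$

The sums $P_1+P_2$, $P_1+P_4$ and $P_2+P_3$ are nonpositive. So the set of indices $i$ with $P_i>0$ is empty, a singleton, or one of $\{1,3\}$, $\{2,4\}$, $\{3,4\}$. From $a\ge b+c$ and $x,y,z\ge0$ we get

$$P_1\le Q_1+Q_2,\quad P_2\le Q_3+Q_4,\quad P_3\le Q_0+Q_1,\quad P_4\le Q_0+Q_3,$$

$$P_1+P_3\le Q_1,\qquad P_2+P_4\le Q_3,\qquad P_3+P_4\le Q_0 .$$

In every case $\sum_iP_i^+\le\sum_jQ_j^+$, so the contribution of $p$ is nonnegative. □
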